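# How Deep ReLU Networks Leave the Initial Plateau: A Water-Filling Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep network with small initial weights can spend a long time at almost constant loss. For deep ReLU networks with random initialization, we determine whether gradient flow leaves this plateau, when it does so, and which layers move. Our starting point is the layerwise scale analysis of Li, Luo and Zhou (arXiv:2404.04859), in which the product $\kappa=\prod_l\alpha_l$ of the initial layer scales controls lazy training. We turn this product into a running quantity and find a monotonicity formula for it that holds arbitrarily far from initialization. Let $\kappa$ be small and define a level $\rho$ by $\prod_l\max(\alpha_l,\rho)=1$. With probability $1-Ce^{-cm}$ at width $m$, every trajectory lowers the loss by a constant, and by then layer $l$ has moved a distance of order $\rho^2/\max(\alpha_l,\rho)$. We also determine the escape time up to constants. The bounds hold at every fixed depth, for any non-parallel inputs and any nonzero label vector, uniformly in the width and in all the scales. As consequences, we obtain early directional convergence for deep ReLU networks, the exponents of their phase diagram at the first descent, and the exact range of their linear regime.

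## 1 Introduction

The scale of the initial weights has a strong effect on how a neural network (NN) trains. At large scales the network behaves like a kernel method and its parameters barely move [9, 12]. At small scales it starts near the critical point at the origin, and the loss typically shows a long plateau followed by a sudden drop [3, 22].

The length of this plateau is understood for linear networks [13, 22], and recently for smooth activations whose linear part drives the escape [21]. ReLU has no linear approximation at the origin, and its gradient flow need not be unique. The existing escape theory for deep homogeneous networks excludes it [15, 16]. Experiments also show that layers with different scales can lie in different regimes during one run [17, 25]. We address the following problem.

> *A deep ReLU network has Gaussian initial weights, with an arbitrary scale in each layer and a small output scale. Does gradient flow leave the plateau? How long does this take, and how far does each layer move?*

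The answer has the form of the water-filling rule of information theory. Let $\alpha_l$ be the order of the initial operator norm of layer $l$, and view it as the floor height of one of several connected vessels. Training raises a common water level. Layers below the level rise with it, while layers well above it hardly move. The loss has dropped by $q$ when the level is of order $\rho$, where
$$\prod_l\max(\alpha_l,\rho)=q .$$
At that moment,
$$\text{time}\asymp\int_0^\rho\frac{u\,du}{\prod_l\max(\alpha_l,u)},\qquad \text{displacement of layer } l\asymp\frac{\rho^2}{\max(\alpha_l,\rho)} .$$

The technique comes from Li, Luo and Zhou [18], who study smooth networks with $\kappa=\prod_l\alpha_l\to\infty$. They normalize each layer by its own scale, bound the Gram matrix of each layer from below separately, and bound the speed of a layer by the product of the running norms of the others. We use all three steps when $\kappa$ is small. The Gram bounds then last only a short time, during which the loss drops by order $\kappa$. Our new step is a monotonicity formula (Proposition 3), which shows that this small gain is enough. From then on the loss decrease stays comparable to a running version of $\kappa$, and the product bound on the speeds becomes a two-sided estimate.

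The general result concerns the first descent of the loss, by at most a constant depending on the data and depth. We prove convergence to zero loss only in the regions specified in Theorem 2.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 develops the technique and states the theorems, and Section 5 concludes. The remaining proofs are in the appendices.

## 2 Related Works

The closest result is due to Rawal and DeWeese [21]. They take a smooth activation with $\sigma'(0)>0$, give the first $k$ layers scale $\varepsilon$ and the others scale one, and prove escape times of order $1$, $\log(1/\varepsilon)$ and $\varepsilon^{-(k-2)}$ for $k=1$, $k=2$ and $k\ge3$. They require $\mathbb E[yx]\ne0$ and a positive initial overlap with the target, which is not a high-probability event. For Gaussian weights their constants may depend on the draw and the width. Theorem 1 gives these three orders for ReLU as special cases. It allows arbitrary scales, needs neither requirement, and is uniform in the width.

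Kumar and Haupt [15] show that small weights either approach a Karush–Kuhn–Tucker (KKT) direction of the correlation with the labels or collapse towards zero. They assume locally Lipschitz gradients and leave ReLU open. Their analysis of the escape [16] also assumes that the initial direction is attracted to a positive KKT point. Bantzis, Simon and Jacot [4] study the optimal escape directions of deep ReLU networks and the growth along an escape direction. Sharper descriptions exist for two-layer ReLU networks on special data [7], and Chen and Luo [8] analyze the blow-up of an effective three-layer model. Atanasov et al. [3] measure the plateau length and the sharpness in deep networks, and derive their scalings in a linear network of width one.

Luo et al. [19] established the phase diagram of two-layer ReLU networks. Zhou et al. [25] measured a three-layer diagram and conjectured its boundaries. Kunin et al. [17] analyze unbalanced scales in linear and shallow networks, and name deep nonlinear networks as the main limitation of their theory.

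Our monotone quantity is related to the normalized margin of Lyu and Li [20] and Ji and Telgarsky [14], whose monotonicity also rests on Euler's identity and the Cauchy–Schwarz inequality. That margin is normalized by a power of the total parameter norm, which loses powers of the width and of the ratios between scales. We normalize by a product of layerwise path lengths instead. We also use the conservation law of Du, Hu and Lee [10].

## 3 Preliminaries

### 3.1 Notations

There are $n$ samples, and the hidden layers have width $m$. We write $[n]=\{1,\dots,n\}$ and $a\vee b=\max(a,b)$. On $\mathbb R^n$ we use $\langle v,w\rangle_n=\frac1n\sum_iv_iw_i$, with norm $|v|$. The operator, Frobenius and nuclear norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The Euclidean norm is $\|\cdot\|_2$.

Constants, including those in $\lesssim$ and $\asymp$, may depend on the sample, the depth, the activation and parameters declared fixed. They never depend on $m$, the scales or the trajectory. *With high probability* means with probability at least $1-Ce^{-cm}$.

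### 3.2 Problem Setup

The network has $L\ge1$ hidden layers and parameters $\theta=(W_1,\dots,W_{L+1})$. Here $W_1\in\mathbb R^{m\times d}$, $W_{L+1}\in\mathbb R^{1\times m}$, and the other matrices are $m\times m$. On the sample $(x_i,y_i)_{i\in[n]}$,
$$h_i^0=x_i,\qquad z_i^l=W_lh_i^{l-1},\qquad h_i^l=\sigma(z_i^l),\qquad f_i=W_{L+1}h_i^L .$$
The residual is $r=y-f$ and the empirical risk is $R=\frac12|r|^2$. Define
$$E=\tfrac12|y|^2-R,\qquad N=\langle r,f\rangle_n=E-\tfrac12|f|^2. \tag{3.1}$$
Thus $E$ is the decrease of the risk relative to the zero function.

The initial entries are independent, and those of $W_l(0)$ have law $\mathcal N(0,\beta_l^2)$. As in [18], put
$$\alpha_l=\sqrt m\,\beta_l,\qquad \kappa=\prod_{l=1}^{L+1}\alpha_l .$$
The sorted scales are $\alpha_{(1)}\le\dots\le\alpha_{(L+1)}$, and $\alpha_*=\alpha_{(1)}$. The displacement and the path length of a layer are
$$\Delta_l(t)=W_l(t)-W_l(0),\qquad \ell_l(t)=\int_0^t\|\dot W_l\|_F .$$

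### 3.3 Activation Functions and Input Samples

**Assumption 1.** The activation is $\sigma(z)=\max(z,\nu z)$ with $0\le\nu<1$. The case $\nu=0$ is ReLU.

**Assumption 2.** The inputs satisfy $0<\|x_i\|_2\le1$, no input is a scalar multiple of another, and $y\ne0$.

Since $\sigma$ has a kink, we must specify the flow. A diagonal matrix $D_i^l$ is *admissible* if its entries equal $\sigma'$ at the nonzero coordinates of $z_i^l$ and lie in $[\nu,1]$ at the zero coordinates. Set
$$\delta_i^{L+1}=1,\qquad \delta_i^l=D_i^lW_{l+1}^\top\delta_i^{l+1}.$$
Let $\mathcal D_i(\theta)$ be the convex hull of the tuples $\big(\delta_i^l(h_i^{l-1})^\top\big)_{l\in[L+1]}$ over all admissible choices. Every block $g_{i,l}$ of an element $g_i\in\mathcal D_i(\theta)$ has rank at most one. Since $D_i^lz_i^l=h_i^l$ and $\|D_i^l\|\le1$,
$$\langle g_{i,l},W_l\rangle=f_i,\qquad \|g_{i,l}\|_F\le\prod_{k\ne l}\|W_k\|. \tag{3.2}$$

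A *trajectory* is a locally absolutely continuous curve on $[0,\infty)$ such that, for almost every $t$,
$$\dot\theta=\frac1n\sum_ir_ig_i\quad\text{for some }g_i\in\mathcal D_i(\theta). \tag{3.3}$$
Near any point, $R$ is a continuous selection of the polynomials obtained by freezing admissible activation patterns. Hence every solution of the Clarke flow $\dot\theta\in-\partial R(\theta)$ satisfies (3.3). Such solutions exist locally, and the first identity below prevents blow-up. The following lemma is standard; see [5, 10].

**Lemma 1.** *Along every trajectory, for almost every $t$ and all $l$,*
$$\dot E=\sum_k\dot\ell_k^{\,2},\qquad \langle\dot W_l,W_l\rangle=N,\qquad \|\dot W_l\|_*\le\sqrt n\,\dot\ell_l,\qquad \dot\ell_l\le|r|\prod_{k\ne l}\|W_k\| .$$

*Proof.* If $z(t)$ is absolutely continuous, both $z$ and $\sigma(z)$ have derivative zero almost everywhere on $\{z=0\}$. So for almost every $t$ we have $\dot h_i^l=D_i^l\dot z_i^l$ for all admissible $D_i^l$, and therefore $\dot f_i=\langle g_i,\dot\theta\rangle$ for all $g_i\in\mathcal D_i(\theta)$. This gives $\dot E=\langle r,\dot f\rangle_n=\|\dot\theta\|_2^2$. The other claims follow from (3.2) and $\operatorname{rank}\dot W_l\le n$. ∎

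## 4 Technique Overview and Main Results

We first treat a short initial stage by kernel estimates. We then propagate its effect with the monotonicity formula. The theorems are stated in Section 4.5.

### 4.1 Normalized Outputs and Gram Matrices

Following [18], let $\bar W_l=W_l/\alpha_l$, and mark with a bar all quantities computed from these weights. By homogeneity,
$$h_i^l=\Big(\prod_{k\le l}\alpha_k\Big)\bar h_i^l,\qquad f=\kappa\bar f,\qquad g_{i,l}=\frac{\kappa}{\alpha_l}\,\bar g_{i,l}. \tag{4.1}$$
The law of $\bar\theta(0)$ does not depend on the scales. All high-probability events below depend only on $\bar\theta(0)$, so their conclusions hold simultaneously for all scales and all trajectories.

**Proposition 1.** *There are constants $\lambda,\varepsilon\in(0,1)$ with the following property. Call layer $l$ near if $\|W_l-W_l(0)\|\le\varepsilon\alpha_l$. For each fixed $\eta>0$, with high probability:*

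*(a) We have $\frac12\le\|\bar W_l(0)\|\le3$ and $|\bar f(0)|\le\eta$. The norm $\|\bar W_l(0)\|_F$ is of order $\sqrt m$ for $2\le l\le L$, and of order $1$ otherwise.*

*(b) If $l\in[L]$ and layers $1,\dots,l$ are near, then $\|\frac1n\sum_iv_i\bar h_i^l\|_2\ge\lambda|v|$ for all $v\in\mathbb R^n$.*

*(c) There are $\bar g_i^0\in\mathcal D_i(\bar\theta(0))$ such that $\|\frac1n\sum_iv_i\bar g^0_{i,l}\|_F\ge3\lambda|v|$ for all $v$ and $l$. If all layers are near, then $\|\bar g_{i,l}-\bar g^0_{i,l}\|_F\le\lambda$ for all $\bar g_i\in\mathcal D_i(\bar\theta)$.*

This is a ReLU counterpart of the layerwise Gram bounds of [18]. That paper treats smooth activations, so we give a separate proof in Appendix A.

### 4.2 The Initial Stage

Initially $E$ may be negative, and $|E|/\kappa$ tends to zero with the width. The lightest layer corrects this before any layer stops being near.

**Proposition 2.** *Fix $K\ge1$. There is $\tau>0$ such that, with high probability, if $\kappa\le K$ and $t_0=\tau\alpha_*^2/\kappa$, then*
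$$E(t_0)\gtrsim\kappa,\qquad \|\Delta_l(t_0)\|\asymp\ell_l(t_0)\asymp\alpha_*^2/\alpha_l\quad\text{for all } l .$$

*Proof.* Until $\tau$ and $\eta$ are chosen, constants do not depend on them. While $\ell_k\le\varepsilon\alpha_k$ for all $k$, we have $\|W_k\|\le4\alpha_k$ and $|r|\le|y|+4^{L+1}K$. For such $t\le t_0$, Lemma 1 gives
$$\ell_l(t)\le Ct\kappa/\alpha_l\le C\tau\alpha_*^2/\alpha_l\le C\tau\alpha_l .$$
For small $\tau$, all layers therefore stay near on $[0,t_0]$. On this interval $|f|\le\kappa(\eta+C\tau)$, which is at most $4^{-L}\lambda|y|$ for small $\tau$ and $\eta$.

Put $V_l=\frac1n\sum_iy_i\bar g^0_{i,l}$. By (4.1) and Proposition 1(c),
$$\|V_l\|_F\ge3\lambda|y|,\qquad \Big\|\frac{\alpha_l}{\kappa}\dot W_l-V_l\Big\|_F\le\lambda|y|+4^L|f|\le2\lambda|y| .$$
So the component of $\dot W_l$ in the fixed direction of $V_l$ is at least $\lambda|y|\kappa/\alpha_l$. It follows that $\|\Delta_l(t_0)\|_F\ge\tau\lambda|y|\alpha_*^2/\alpha_l$. The bound on the operator norm follows from $\|\Delta_l\|_F^2\le\|\Delta_l\|\,\|\Delta_l\|_*$ and $\|\Delta_l\|_*\le\sqrt n\,\ell_l$.

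Finally, the lightest layer gives
$$E(t_0)\ge E(0)+t_0(\lambda|y|\kappa/\alpha_*)^2\ge(\tau\lambda^2|y|^2-C\eta)\kappa .$$
Choose $\eta$ small after fixing $\tau$. ∎

### 4.3 A Monotonicity Formula

Choose positive numbers $A_l\ge\sqrt n\,\|W_l(0)\|$, and define
$$p_l(t)=A_l+\ell_l(t),\qquad P(t)=\prod_{l=1}^{L+1}p_l(t).$$
The product $P$ is the running version of $\kappa$. Since $\|W_l\|\le p_l$, we have $|f|\le P$.

**Proposition 3.** *For every initialization and every trajectory, the function*
$$M=\frac EP+\frac P2$$
*is nondecreasing on $[0,\infty)$.*

*Proof.* Split $W_l=W_l(0)+\Delta_l$ and use a different pair of dual norms for each term. By Lemma 1,
$$|N|=|\langle\dot W_l,W_l\rangle|\le\|\dot W_l\|_*\|W_l(0)\|+\|\dot W_l\|_F\|\Delta_l\|_F\le\dot\ell_l\,p_l. \tag{4.2}$$
By (3.1) we have $N\ge E-P^2/2$. Also $\dot P/P=\sum_l\dot\ell_l/p_l\ge0$. Therefore
$$P\dot M=\dot E-\Big(E-\frac{P^2}2\Big)\frac{\dot P}{P}\ \ge\ \dot E-N\frac{\dot P}P=\sum_l\dot\ell_l\Big(\dot\ell_l-\frac N{p_l}\Big)\ge0. \tag{4.3}$$
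As $M$ is locally absolutely continuous, the claim follows. ∎

The initial weights enter (4.2) only through their operator norms. This is the reason the results are uniform in the width. From now on, $A_l=3\sqrt n\,\alpha_l$.

### 4.4 Reduction to the Water Level

Define
$$\Phi(u)=\prod_{l=1}^{L+1}(\alpha_l\vee u),\qquad \psi_l(u)=\frac{u^2}{\alpha_l\vee u}.$$
For $b\ge1$ and $u\ge\alpha_*$,
$$b\,\Phi(u)\le\Phi(bu)\le b^{L+1}\Phi(u),\qquad b\,\psi_l(u)\le\psi_l(bu)\le b^2\psi_l(u). \tag{4.4}$$
Take $t_0$ from Proposition 2 with $K=1$. For $t\ge t_0$, the *water level* $u(t)>0$ is given by
$$u(t)^2=\alpha_*^2+\int_{t_0}^tP. \tag{4.5}$$

**Proposition 4.** *There are $\kappa_1,q_0\in(0,1)$ such that the following holds with high probability. If $\kappa\le\kappa_1$, there is a finite $t_1>t_0$ with $E(t_1)\ge q_0$, and on $[t_0,t_1]$,*
$$p_l\asymp\alpha_l\vee u,\qquad \ell_l\lesssim\psi_l(u),\qquad E\asymp N\asymp P\asymp\Phi(u),\qquad |r|\lesssim1 .$$
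*Moreover, $\dot\ell_l\asymp P/p_l$ almost everywhere on this interval.*

*Proof.* Proposition 2 gives $P(t_0)\asymp\kappa$ and $E(t_0)\gtrsim\kappa$. Hence $M(t_0)\ge\mu$ for a constant $\mu\in(0,1]$. By Proposition 3, for all $t\ge t_0$,
$$E\ge\mu P-\tfrac12P^2,\qquad N\ge\mu P-P^2 .$$
Choose $\kappa_1$ so that $P(t_0)<\mu/2$, and let $t_1$ be the first time at which $P=\mu/2$.

Between $t_0$ and $t_1$ we have $|r|\le|y|+1$ and $\mu P/2\le N\le|r|P$. Together with (3.1), this gives $E\asymp N\asymp P$. By (4.2) and Lemma 1,
$$\tfrac\mu2P\le\dot\ell_l\,p_l\le|r|P. \tag{4.6}$$
Thus all the $p_l^2$ grow at rates comparable to $P$. If $t_1$ were infinite, they would all diverge, because $P\ge P(t_0)>0$. This contradicts $P<\mu/2$. So $t_1$ is finite, and $E(t_1)\ge q_0:=\mu^2/4$.

Proposition 2 gives $p_l(t_0)^2-A_l^2\asymp\alpha_*^2$. Integrating (4.6) now yields
$$p_l^2-A_l^2\asymp u^2 .$$
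Hence $p_l\asymp\alpha_l\vee u$ and $P\asymp\Phi(u)$. Finally, $\ell_l\le(p_l^2-A_l^2)/p_l\lesssim\psi_l(u)$. ∎

### 4.5 Statement of the Theorems

For $q\ge\kappa$, let $\rho(q)$ be the unique solution of $\Phi(\rho)=q$ with $\rho\ge\alpha_*$. Let
$$T(q)=\inf\{t:\ R(\theta(t))\le\tfrac12|y|^2-q\}.$$
If $L=1$, set $\alpha_{(3)}=\infty$ and read the empty product below as $1$. We write $\log_+=0\vee\log$. The proofs for this subsection are in Appendix B.

**Theorem 1 (Water-filling law).** *Under Assumptions 1 and 2, there are $C_0\ge1$ and $q_0>0$ such that the following holds with high probability. For all scales, all trajectories and all $q$ with $C_0\kappa\le q\le q_0$, the time $T=T(q)$ is finite. With $\rho=\rho(q)$:*

*(i) The escape time satisfies*
$$T\asymp\int_0^\rho\frac{u\,du}{\Phi(u)}\asymp\frac{1}{\prod_{k\ge3}\alpha_{(k)}}\left[\min\Big(1,\frac{\rho}{\alpha_{(2)}}\Big)+\log_+\frac{\min(\rho,\alpha_{(3)})}{\alpha_{(2)}}\right].$$

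*(ii) For every layer,*
$$\|\Delta_l(T)\|\asymp\|\Delta_l(T)\|_F\asymp\ell_l(T)\asymp\frac{\rho^2}{\alpha_l\vee\rho}.$$

*(iii) For any $g_i\in\mathcal D_i(\theta(T))$, the largest eigenvalue of the Gram matrix $(\langle g_{i,l},g_{j,l}\rangle)_{ij}$ is of order $q^2/(\alpha_l\vee\rho)^2$.*

**Remark 1.** The failure probability has the right form. Let $\nu=0$ and $L\ge2$. The vectors $h_i^1$ have nonnegative inner products. Given that they are nonzero, Slepian's inequality shows that all coordinates of all $z_i^2$ are negative with probability at least $2^{-nm}$. In that case the network never moves.

**Remark 2.** Dividing the output of a network with unit scales by $\gamma$ is equivalent to taking $\alpha_l=\gamma^{-1/(L+1)}$ and slowing time by $\gamma^{2/(L+1)}$. For $L\ge2$ and large $\gamma$, the loss therefore first drops by a constant at a time of order $\gamma$. The top eigenvalue of the tangent kernel is then of order $\gamma^{-2/(L+1)}$. These exponents agree with the plateau and sharpness scalings observed in [3].

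The first corollary says that one submerged layer produces no plateau, whereas two deeply submerged layers produce a plateau with a sharp end.

**Corollary 1.** *Work on the event of Theorem 1.*

*(a) If $\rho(1)\le\alpha_{(2)}$, then $T(q)\asymp q\,\rho(1)^2$ for $C_0\kappa\le q\le q_0$.*

*(b) If $\rho(1)/\alpha_{(2)}\to\infty$, then $T(q')/T(q)\to1$ for all fixed $0<q'<q\le q_0$.*

The second answers the ReLU question of [15] for Gaussian initialization, and shows that the direction reached has positive correlation with the labels. Let $F(\theta)=\langle y,f(\theta)\rangle_n$. The positive KKT points of $F$ on the unit sphere form the set
$$\mathcal K=\{v:\ \|v\|_2=1,\ F(v)>0,\ (L+1)F(v)\,v\in\partial F(v)\}.$$

**Corollary 2.** *Fix $m$ and $\bar\theta(0)$ in the event of Theorem 1, and let all scales equal $\alpha$. For every $\eta>0$ there is $B$ such that, for all sufficiently small $\alpha$, every solution of the Clarke flow has a time $t\le B\alpha^{1-L}$ with*
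$$\sup_{[0,t]}\|\theta\|_2\le B\alpha,\qquad \operatorname{dist}\big(\theta(t)/\|\theta(t)\|_2,\ \mathcal K\big)\le\eta .$$

The third gives the phase diagram at the first descent, at every depth.

**Corollary 3.** *Let $\alpha_l=m^{a_l}$ with fixed exponents satisfying $\sum_la_l<0$. Let $\omega$ solve $\sum_l(a_l\vee\omega)=0$. With high probability,*
$$\frac{\|\Delta_l(T(q_0))\|_F}{\|W_l(0)\|_F}\asymp m^{S_l},\qquad S_l=\min\{\omega-a_l,\ 2(\omega-a_l)\}-\tfrac12\mathbf 1_{2\le l\le L}.$$

The experiments of [25] have $L=2$ and $a_2=a_3$. In their coordinates $(\gamma_2,\gamma_3)$, put $g=\gamma_2=a_1-a_3$ and $k=\gamma_3-\frac32=-\sum_la_l$. For $k>0$, Corollary 3 reads as follows.

| Region | $S_1$ | $S_2$ |
|---|---|---|
| $g\le-k$ | $k$ | $2(k+g)-\frac12$ |
| $-k\le g\le k/2$ | $(k-2g)/3$ | $(k+g)/3-\frac12$ |
| $g\ge k/2$ | $k-2g$ | $(k-1)/2$ |

At $(\gamma_2,\gamma_3)=(0.7,2.5)$ this gives $(S_1,S_2)=(-0.4,0)$. The finite-width slopes reported in [25], measured at the end of training, are about $(-0.32,0.02)$.

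Our second theorem concerns all times. It measures laziness in the operator norm, following [24], because an inner layer can change its action on the features while its relative Frobenius change tends to zero. Put
$$\Gamma=\Big(\prod_{l\le L}\alpha_l\Big)\Big(\alpha_{L+1}\vee\min_{l\le L}\alpha_l\Big),\qquad X=\sup_{t\ge0}\max_{l\le L}\frac{\|\Delta_l(t)\|}{\|W_l(0)\|}.$$

**Theorem 2 (All times).** *Under Assumptions 1 and 2, each of the following implications holds with high probability, for all scales and all trajectories.*

*(i) For every $\eta>0$ there is $K$ such that $\Gamma\ge K$ implies $X\le\eta$ and $R\to0$ exponentially fast.*

*(ii) For every $K\ge1$ there is $c>0$ such that $\Gamma\le K$ implies $X\ge c$.*

*(iii) There is $c_0>0$ with the following property. Let $\kappa\le c_0$ and $\rho=\rho(1)$. Suppose that either*

- *$\rho\le c_0\alpha_l$ for all $l\le L$, or*
- *$\nu>0$, $L\ge2$, and $\rho\le c_0\alpha_l$ for all $l\le L-1$.*

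*Then $R\to0$, and $\sup_t\|\Delta_l(t)\|\asymp\ell_l(\infty)\asymp\psi_l(\rho)$ for every layer.*

So, as $m\to\infty$, all hidden layers remain lazy for all time exactly when $\Gamma\to\infty$. For $L=1$ this is the boundary found in [19]. The second case of (iii) gives global convergence for leaky ReLU in a mixed regime, where the last hidden layer may grow by an arbitrarily large factor.

## 5 Conclusions

The product of the layer scales was introduced in [18] as a criterion for lazy training. Its running version also governs the escape of a deep ReLU network from the origin. Up to constants, the first descent follows the scalar equation $\frac{d}{dt}u^2=\Phi(u)$, which determines both the length of the plateau and the motion of every layer.

Three questions remain. Our constants depend on the sample and the depth, and we have not optimized them. The argument is in continuous time, and a version for finite step sizes would need a replacement for the energy identity. Finally, outside the regions of Theorem 2 we do not describe the later descents. Further hypotheses may be needed there, since small initialization can lead to spurious stationary points already with two layers [6].

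## Appendix A. Gram Matrices near Initialization

The arguments in this appendix are standard in the tangent kernel literature [1, 2, 11]. We include them because we need each layer separately, a neighborhood of fixed size, and all admissible derivatives. We drop the bars, so the initial entries have law $\mathcal N(0,1/m)$.

### A.1 The Limiting Matrices

Let $\Sigma^0=(x_i^\top x_j)_{ij}$. For $l\in[L]$ and $\xi\sim\mathcal N(0,\Sigma^{l-1})$, define
$$\Sigma^l_{ij}=\mathbb E\,\sigma(\xi_i)\sigma(\xi_j),\qquad \Omega^l_{ij}=\mathbb E\,\sigma'(\xi_i)\sigma'(\xi_j).$$
Put $K^l=\Sigma^{l-1}\odot\Omega^l\odot\dots\odot\Omega^L$ and $K^{L+1}=\Sigma^L$, where $\odot$ is the entrywise product.

**Lemma 2.** *The matrices $\Sigma^1,\dots,\Sigma^L$ and $K^1,\dots,K^{L+1}$ are positive definite.*

*Proof.* Suppose $\Sigma^{l-1}$ is the Gram matrix of nonzero, pairwise non-parallel vectors $v_i$. This holds for $l=1$. A null vector $c$ of $\Sigma^{l-1}\odot\Omega^l$ satisfies
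$$\sum_ic_i\sigma'(w^\top v_i)v_i=0$$
for all $w$ outside the hyperplanes $v_i^\perp$. A null vector of $\Sigma^l$ satisfies the same identity, by differentiating $\sum_ic_i\sigma(w^\top v_i)=0$. Crossing $v_i^\perp$ at a point on no other hyperplane changes the sum by $(1-\nu)c_iv_i$, so $c_i=0$.

Both matrices are therefore positive definite. In particular, $\Sigma^l$ is the Gram matrix of independent vectors, and the induction continues. Finally, by Schur's product theorem, entrywise multiplication by a positive semidefinite matrix with positive diagonal preserves positive definiteness. ∎

### A.2 Proof of Proposition 1

Write $Y\rightsquigarrow Y_0$ if, for each fixed $\eta>0$, the distance between $Y$ and $Y_0$ is at most $\eta$ with high probability. We use two standard facts [23]. First, an $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+t$ with probability at least $1-2e^{-ct^2}$. Second, by Bernstein's inequality, a centered average of $m$ independent variables with bounded sub-exponential norms is $\rightsquigarrow0$. These facts give the norm bounds in (a).

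**Forward pass.** Given the earlier layers, the $m$ vectors $(\sqrt m\,z^l_{i,p})_{i\in[n]}$, $p\in[m]$, are independent centered Gaussians. Their covariance is the Gram matrix of the $h_i^{l-1}$. The Gaussian expectations defining $\Sigma^l$ and $\Omega^l$ are continuous at covariances with positive diagonal. Bernstein's inequality and induction give
$$\langle h_i^l,h_j^l\rangle\rightsquigarrow\Sigma^l_{ij},\qquad \tfrac1m\operatorname{tr}(D_i^lD_j^l)\rightsquigarrow\Omega^l_{ij},$$
where we take $\sigma'(0)=1$ at initialization. Likewise, for fixed $\zeta>0$, with high probability
$$\#\{p:\sqrt m\,|z^l_{i,p}|\le\zeta\}\le C\zeta m, \tag{A.1}$$
with $C$ independent of $\zeta$. Given the hidden layers, $f_i$ has law $\mathcal N(0,\|h_i^L\|_2^2/m)$. So $f\rightsquigarrow0$, which completes (a).

If the first $l$ layers are near, then $z_i^l$ and $h_i^l$ differ from their initial values by at most $C\varepsilon$ in norm. Lemma 2 gives (b) for small $\lambda$ and $\varepsilon$.

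**Backward pass.** Fix $l\in[L]$. Let $\Pi$ be the orthogonal projection onto the span of $h_1^l,\dots,h_n^l$, and let $W'$ be an independent copy of $W_{l+1}$. Define
$$\widetilde W=W_{l+1}(I-\Pi)+W'\Pi,\qquad b_i=W_{l+1}^\top\delta_i^{l+1},\qquad \tilde b_i=\widetilde W^\top\delta_i^{l+1}.$$
Condition on $W_{l+1}\Pi$ and on all the other layers. This fixes every preactivation and every $\delta_i^{l+1}$, while $\widetilde W$ still has independent $\mathcal N(0,1/m)$ entries. So the vectors $(\sqrt m\,\tilde b_{i,p})_{i\in[n]}$ are conditionally independent centered Gaussians, whose covariance is the Gram matrix of the $\delta_i^{l+1}$.

Next,
$$b_i-\tilde b_i=\Pi W_{l+1}^\top\delta_i^{l+1}-\Pi W'^\top\delta_i^{l+1}.$$
The first term equals $SW_{L+1}^\top$, where $S$ depends only on the hidden layers, has rank at most $n$, and has bounded norm with high probability. Given the original network, the second term is a centered Gaussian vector in a space of dimension at most $n$, with coordinate variance $\|\delta_i^{l+1}\|_2^2/m$. Both terms are therefore $\rightsquigarrow0$.

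The conditional mean of $\langle D_i^l\tilde b_i,D_j^l\tilde b_j\rangle$ is $\frac1m\operatorname{tr}(D_i^lD_j^l)\,\langle\delta_i^{l+1},\delta_j^{l+1}\rangle$. Bernstein's inequality and downward induction give
$$\langle\delta_i^l,\delta_j^l\rangle\rightsquigarrow\prod_{k=l}^L\Omega^k_{ij}.$$
The Gram matrix of the initial gradients $g^0_{i,l}$ is thus $\rightsquigarrow K^l$ for every $l\in[L+1]$. Lemma 2 gives the first part of (c), and we now fix $\lambda$.

**Stability.** Let all layers be near, and mark initial values with a superscript $0$. The vectors $b_i$ and $\tilde b_i$ keep their initial values. Any admissible $D_i^l$ agrees with its initial value outside
$$J=\{p:\ |z^l_{i,p}-z^{l,0}_{i,p}|\ge|z^{l,0}_{i,p}|\}.$$
By (A.1), $|J|/m\le C\zeta+C\varepsilon^2/\zeta^2$. For any $B>0$,
$$\sum_{p\in J}\tilde b_{i,p}^2\le\frac{B^2|J|}m+\frac1m\sum_p(m\tilde b_{i,p}^2-B^2)_+ .$$
With high probability, the last average is at most $C/B^2$, by a Gaussian fourth-moment bound and Bernstein's inequality. Choose $B$ large, then $\zeta$ small, then $\varepsilon$ small. This makes the norm of the restriction $b_i|_J$ smaller than any prescribed constant, uniformly over the neighborhood. Finally,
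$$\|\delta_i^l-\delta_i^{l,0}\|_2\le4\|\delta_i^{l+1}-\delta_i^{l+1,0}\|_2+C\varepsilon+\|b_i|_J\|_2 .$$
Downward induction and the stability of the features give $\|g_{i,l}-g_{i,l}^0\|_F\le\lambda$. This bound passes to convex combinations. ∎

## Appendix B. Detailed Proofs of the Main Results

### B.1 Proof of Theorem 1

Take $q_0$ from Proposition 4. The constant $C_0$ is chosen last, and no other constant depends on it. For large $C_0$, the condition $C_0\kappa\le q\le q_0$ implies $\kappa\le\kappa_1$ and $E(t_0)<q\le E(t_1)$. Since $E$ is continuous and nondecreasing, $T\in(t_0,t_1]$ and $E(T)=q$.

Put $U=u(T)$. Proposition 4 gives $\Phi(U)\asymp q$. Since $\Phi(\alpha_*)=\kappa$, (4.4) gives
$$U\asymp\rho,\qquad U/\alpha_*\gtrsim C_0^{1/(L+1)}. \tag{B.1}$$

**(i).** Let $I(v)=\int_0^vu\,du/\Phi(u)$. We have $I(\alpha_*)=\alpha_*^2/(2\kappa)\asymp t_0$. By (4.5) and Proposition 4, $2u\dot u\asymp\Phi(u)$. Hence $T\asymp I(U)$. Since $\Phi$ is nondecreasing, $I(v)\le I(bv)\le b^2I(v)$ for $b\ge1$. Thus $T\asymp I(\rho)$.

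Let $Q=\prod_{k\ge3}\alpha_{(k)}$. The function $Qu/\Phi(u)$ equals

- $u/(\alpha_{(1)}\alpha_{(2)})$ on $[0,\alpha_{(1)}]$,
- $1/\alpha_{(2)}$ on $[\alpha_{(1)},\alpha_{(2)}]$,
- $1/u$ on $[\alpha_{(2)},\alpha_{(3)}]$.

Beyond $\alpha_{(3)}$ it is at most $\alpha_{(3)}/u^2$, which contributes at most $1$ to the integral. Since $\rho\ge\alpha_{(1)}$, integration gives the explicit formula.

**(ii).** We have $\|\Delta_l(T)\|\le\|\Delta_l(T)\|_F\le\ell_l(T)\lesssim\psi_l(U)$. It remains to bound $\|\Delta_l(T)\|$ from below. We first bound the nuclear norm. We then show that a fixed share of it is carried by a subspace of bounded dimension.

By Lemma 1, the quantity
$$s(t)=\|W_l(t)\|_F^2-\|W_l(0)\|_F^2=2\int_0^tN$$
does not depend on $l$. By (4.2), $|s(t_0)|\le p_l(t_0)^2-A_l^2\lesssim\alpha_*^2$. Proposition 4 and (4.5) then show that, on $[t_0,t_1]$,
$$s\asymp u^2\quad\text{once } u/\alpha_*\text{ exceeds a constant.} \tag{B.2}$$
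By (B.1), this applies at $T$ for large $C_0$. Also
$$s(T)=\langle W_l(T)+W_l(0),\Delta_l(T)\rangle\le2p_l(T)\|\Delta_l(T)\|_* .$$
So there is a constant $c_1>0$ with
$$\|\Delta_l(T)\|_*\ge c_1\psi_l(U). \tag{B.3}$$

Let $\eta,\zeta\in(0,1)$ be chosen below, and put $H_l=\prod_{k<l}p_k(T)$. The chain rule gives $\|\dot h_i^{l-1}\|_2\le\frac d{dt}\prod_{k<l}p_k$. So each curve $h_i^{l-1}$ has length at most $H_l$ on $[0,T]$, and it lies within $\zeta H_l$ of a set of at most $2/\zeta$ points. Let $\Pi$ be the orthogonal projection onto the span of all these points. Then
$$\operatorname{rank}\Pi\le2n/\zeta,\qquad \|(I-\Pi)h_i^{l-1}(t)\|_2\le\zeta H_l\quad(t\le T).$$

Take $C_0$ large enough that $\eta U\ge\alpha_*$, and let $t'$ satisfy $u(t')=\eta U$. By Lemma 1, Proposition 4 and (4.4),
$$\|\Delta_l(t')\|_*\le\sqrt n\,\ell_l(t')\lesssim\eta\,\psi_l(U).$$
On $[t',T]$, the form of the gradients gives
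$$\|\dot W_l(I-\Pi)\|_*\le|r|\,\zeta H_l\prod_{k>l}p_k(T)\lesssim\frac{\zeta\,\Phi(U)}{\alpha_l\vee U}.$$
By (4.5) and (4.4), this interval has length at most $U^2/P(t')\lesssim\eta^{-L-1}U^2/\Phi(U)$. Therefore
$$\|\Delta_l(T)(I-\Pi)\|_*\le C(\eta+\zeta\eta^{-L-1})\,\psi_l(U),$$
with $C$ independent of $\eta$ and $\zeta$. Choose $\eta$, and then $\zeta$, so that the right side is at most $c_1\psi_l(U)/2$. By (B.3),
$$\|\Delta_l(T)\|\ge\frac{\|\Delta_l(T)\Pi\|_*}{\operatorname{rank}\Pi}\ge\frac{c_1\zeta}{4n}\,\psi_l(U).$$
Since $\psi_l(U)\asymp\psi_l(\rho)$, this proves (ii).

**(iii).** The largest eigenvalue lies between $\max_i\|g_{i,l}\|_F^2$ and $n$ times this number. By (3.2),
$$\|g_{i,l}\|_F\le P/p_l\asymp q/(\alpha_l\vee\rho).$$
Since $g_{i,l}$ has rank at most one, (3.2) also gives $|f_i|\le\|g_{i,l}\|_F\,p_l$. Finally, $\max_i|f_i|\ge|f|\gtrsim N\asymp q$. ∎

### B.2 Proofs of the Corollaries

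By (4.4),
$$q\,\rho(1)\le\rho(q)\le\rho(1)\qquad(\kappa\le q\le1). \tag{B.4}$$

**Corollary 1.** In case (a), $\Phi(u)=u\,\alpha_{(2)}Q=u/\rho(1)$ on $[\alpha_*,\rho(1)]$. So $\rho(q)=q\rho(1)$, and Theorem 1(i) gives the claim.

In case (b) we have $\kappa\to0$, so Theorem 1 eventually applies to both $q'$ and $q$. Put $\rho=\rho(q)$. On $[\alpha_{(2)},\rho]$ we have $\Phi(u)\le q(u/\rho)^2$, and hence
$$T(q)\gtrsim\rho^2\log(\rho/\alpha_{(2)}).$$
On the other hand, (4.5) gives $T(q)-T(q')\lesssim\rho^2/q'$. By (B.4), $\rho/\alpha_{(2)}\to\infty$, and the claim follows. ∎

**Corollary 2.** With equal scales, $p_l\asymp u$ and $P\asymp u^{L+1}$ on $[t_0,t_1]$, and $u(t_1)\asymp1$. Put $w_l=N/(\dot\ell_lp_l)\in(0,1]$. By (4.3), (4.5) and Proposition 4,
$$\dot M\ge\frac1P\sum_l\dot\ell_l^{\,2}(1-w_l)\gtrsim\sum_l(1-w_l)\,\frac{d\log u}{dt}.$$
The function $M$ is bounded by a constant on this interval. So for every integer $k\ge2$ and all small $\alpha$, there is a time at which the Clarke inclusion holds and
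$$k\alpha\le u\le k^2\alpha,\qquad \sum_l(1-w_l)\le C/\log k .$$
This time is at most $B\alpha^{1-L}$, and $\|\theta\|_2\le B\alpha$ until then, for some $B=B(k,m)$.

Suppose the corollary fails for some $\eta$. Then for each $k$ we can choose $\alpha\le k^{-3}$, a solution and such a time, with $v_k=\theta/\|\theta\|_2$ at distance more than $\eta$ from $\mathcal K$. Pass to a subsequence with $v_k\to v$.

Since $m$ is fixed, $\|W_l(0)\|_F=o(u)$ along this sequence. By (B.2), $\|\theta\|_2\asymp u$, and every block $v_l$ of $v$ has $\|v_l\|_F^2=1/(L+1)$. Moreover,
$$F(v)=\lim N/\|\theta\|_2^{L+1}>0.$$
The cosine of the angle between $\dot W_l$ and $W_l$ equals $w_lp_l/\|W_l\|_F$. It tends to $1$, because $\|W_l\|_F\le p_l+o(u)$.

We have $E=F-\frac12|f|^2$. By the sum rule for Clarke subdifferentials, $\dot\theta$ is within $O(\|\theta\|_2^{2L+1})$ of $\partial F(\theta)=\|\theta\|_2^L\,\partial F(v_k)$. The map $\partial F$ is locally bounded and has closed graph. Along a further subsequence, therefore, $\dot\theta/\|\theta\|_2^L\to\xi\in\partial F(v)$. Each block $\xi_l$ is parallel to $v_l$ and satisfies $\langle\xi_l,v_l\rangle=F(v)$. Thus $\xi=(L+1)F(v)v$, and $v\in\mathcal K$. This is a contradiction. ∎

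**Corollary 3.** Here $\kappa\to0$ and $\rho(1)=m^\omega$. Combine (B.4), Theorem 1(ii) and Proposition 1(a). ∎

### B.3 Proof of Theorem 2

Put $H=\prod_{l\le L}\alpha_l$ and $\alpha_h=\min_{l\le L}\alpha_l$, so that $\Gamma=\kappa\vee(H\alpha_h)$. While $r\ne0$, Lemma 1 gives
$$\frac d{dt}|r|=-\frac{\|\dot\theta\|_2^2}{|r|}. \tag{B.5}$$
If $r$ reaches zero, the trajectory is constant afterwards.

**(i).** Let $\chi=|r(0)|/\Gamma$. Then $\chi\le|y|/\Gamma+|\bar f(0)|$, which is as small as we wish for large $K$, with high probability.

Suppose first that $\Gamma=\kappa$. Here we follow the stopping argument of [18]. While $\ell_l\le\varepsilon\alpha_l$ for all $l$, Proposition 1(c) applied to the lightest layer gives $\|\dot\theta\|_2\ge2\lambda|r|\kappa/\alpha_*$. By (B.5), $|r|$ decays exponentially and $\int|r|\lesssim|r(0)|\alpha_*^2/\kappa^2$. Lemma 1 then gives $\ell_l/\alpha_l\lesssim\chi$.

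Suppose next that $\Gamma=H\alpha_h$. While $\ell_l\le\varepsilon\alpha_l$ for all $l\le L$, Proposition 1(b) gives $\dot\ell_{L+1}\ge\lambda H|r|$. Again $|r|$ decays exponentially, now with $\int|r|\lesssim|r(0)|/H^2$. Lemma 1 gives in turn
$$\ell_{L+1}\lesssim\frac{|r(0)|}H,\qquad \|W_{L+1}\|\lesssim\frac{\kappa+|r(0)|}H,\qquad \ell_l\lesssim\frac{(\kappa+|r(0)|)\,|r(0)|}{H^2\alpha_l}\quad(l\le L). \tag{B.6}$$
Thus $\ell_l/\alpha_l\lesssim(1+\chi)\chi$ for $l\le L$.

In both cases, for small $\chi$ the stopping condition is never reached. The estimates hold for all times, and $X\le\eta$.

**(ii).** We have $\kappa\le K$ and $H\alpha_h\le K$. Let $j\le L$ satisfy $\alpha_j=\alpha_h$, and put $\kappa_0=q_0/C_0$.

If $\kappa\ge\kappa_0$, then $\alpha_{L+1}=\kappa/H\ge\kappa_0\alpha_h/K$. So $\alpha_*\gtrsim\alpha_h$, and Proposition 2 gives $\|\Delta_j(t_0)\|\gtrsim\alpha_j$.

If $\kappa<\kappa_0$, put $\rho=\rho(q_0)$. Either $\rho\ge\alpha_h$, or else $\alpha_{L+1}\le\rho<\alpha_h$ and $\rho=q_0/H\ge q_0\alpha_h/K$. In both cases Theorem 1(ii) gives $\|\Delta_j(T(q_0))\|\gtrsim\alpha_j$.

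**(iii).** The lower bounds follow from Theorem 1 with $q=q_0$ and (B.4). We prove the upper bounds and the convergence.

Suppose that $\alpha_l\ge K_0\rho$ for all $l\le L$, where $K_0$ is a large constant. Then $\alpha_{L+1}\le\rho=1/H$ and $\Gamma=H\alpha_h\ge K_0$. By the proof of (i), $R\to0$ and (B.6) holds for all times. Since $\kappa+|r(0)|\lesssim1$, it reads $\ell_l(\infty)\lesssim\psi_l(\rho)$. This covers the first case. It also covers the second case unless $\alpha_L\le K_0\rho$, which we now assume.

Let $T=T(q_0)$, $\ell(t)=\int_T^t\|\dot\theta\|_2$ and $H'=\prod_{l<L}\alpha_l$. Let $t^*$ be the first time at which $\ell_l=\varepsilon\alpha_l$ for some $l<L$. For small $c_0$, Theorem 1 gives $t^*>T$.

On $[T,t^*)$ we have $|y||f|\ge E\ge q_0$ and $\|W_L\|\lesssim\rho+\ell$. Since $|f|\lesssim H'\|W_L\|\|W_{L+1}\|$, it follows that
$$H'\|W_{L+1}\|\gtrsim\frac1{\rho+\ell}.$$
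In absolute value, each coordinate of $\delta_i^L$ is at least $\nu$ times the corresponding coordinate of $W_{L+1}$. This remains true for convex combinations of admissible choices. Applying Proposition 1(b) to each row of $\dot W_L$ gives
$$\|\dot\theta\|_2\ge\|\dot W_L\|_F\ge\lambda\nu H'\|W_{L+1}\|\,|r|\gtrsim\frac{|r|}{\rho+\ell}. \tag{B.7}$$
By (B.5), $\frac d{dt}|r|\le-c\,\dot\ell/(\rho+\ell)$. Hence $c\log(1+\ell/\rho)\le|r(T)|\le|y|$, and so $\ell\lesssim\rho$.

Now (B.5) and (B.7) give $|r(t)|\le|y|e^{-c(t-T)/\rho^2}$ on $[T,t^*)$. On this interval $\|W_k\|\lesssim\alpha_k\vee\rho$ for all $k$. Since $\Phi(\rho)=1$, Lemma 1 gives $\dot\ell_l\lesssim|r|/(\alpha_l\vee\rho)$. Together with Theorem 1(ii), this yields
$$\ell_l(t)\lesssim\psi_l(\rho)\qquad(t<t^*),$$
with constants independent of $c_0$. For $l<L$ we have $\psi_l(\rho)\le c_0^2\alpha_l$. So $t^*=\infty$ for small $c_0$, and the estimates hold for all times. ∎
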